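# The Minimax Regret of Agnostic Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online imitation learning (OIL) when the losses are sampled and need not be convex, the dynamics are unknown, and the expert may lie outside the policy class. We determine the minimax regret over $T$ rollouts of length $H$ for classes of VC dimension or pseudo-dimension $d$, provided that $d$ and $H$ exceed a constant multiple of $\log^2(TH)$. For the zero-one and absolute losses, the regret passes through an unbounded sequence of regimes. With $N=T/d$, it equals, up to logarithmic factors,

$$d\cdot\min\left\{N,\ H^{1/3}N^{2/3},\ H^{4/7}N^{4/7},\ H^{11/15}N^{8/15},\ \dots\right\}.$$

These rates converge to $H\sqrt{dT}$. For the squared loss we obtain a second sequence, which grows as $d\exp\big((1+o(1))\sqrt{2\ln H\ln N}\big)$. In particular, no algorithm has regret polynomial in $d$, $H$ and $\log T$, although this loss is strongly convex in the policy's output. One algorithm attains all of these rates. It uses only a supervised learner and makes no assumption on parameterization or coverage. The lower bounds hold for every algorithm.

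## 1 Introduction

In online imitation learning, an agent executes its own policy and an expert labels the states that it visits. Ross et al. (2011) reduced this problem to adversarial online learning, and regret has been the standard performance measure since. The reduction is demanding. Threshold policies, for example, are easy to learn from i.i.d. data but admit no sublinear regret against an adversary (Littlestone, 1988).

Lavington, Vaswani and Schmidt (2022) argue that the adversarial view is too pessimistic, because all the losses come from one environment and one expert. By induction over time steps, they show that DAgger has constant regret under any parameterization. This needs exact population losses and an expert in the class. Their guarantees for other experts need convexity in the parameters. They close by asking whether such guarantees can also be made independent of the parameterization, and how sampling and inexact optimization affect them.

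Behind these questions lies a basic one: *if a policy class can be learned from i.i.d. data, what regret is achievable in OIL?* Li and Zhang (2022) show that playing one member of the class in each round can give linear regret. Their oracle-efficient algorithms achieve $\sqrt T$ regret for finite classes, given a small separator set or samples from a distribution that covers every policy (Li and Zhang, 2022; 2024). Without such assumptions, one can run forward training (Ross and Bagnell, 2010) and then commit, which gives $O((Hd)^{1/3}T^{2/3})$. To our knowledge, the optimal rate was not known.

### 1.1 Contributions

**Nested forward training:** In Section 3, we convert any supervised learner into an OIL algorithm (Theorem 3.1). With empirical risk minimization (ERM), it has regret $\tilde O(H\sqrt{dT})$ for every VC class, environment and expert.

**A matching lower bound:** In Section 4, we construct environments in which each improvement early in the rollout exposes a new learning problem later in the rollout. Nesting this construction shows that the restarts in our algorithm have an unavoidable cost (Theorem 4.1).

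**Minimax rates:** In Section 5, we combine these bounds (Theorems 5.1 and 5.2). They show that low regret is polynomially harder to achieve than a good final policy, and that unknown dynamics increase the regret by a polynomial factor. They also show that strong convexity in the policy's output does not give $\mathrm{poly}(d,H,\log T)$ regret.

## 2 Problem Formulation

Consider a Markov decision process (MDP) with horizon $H\ge2$, a countable state space $\mathcal S$ and an action set $\mathcal A$. Each state records its time step. The expert is a fixed map $\pi_e:\mathcal S\to\mathcal A$, the policy class is $\Pi\subseteq\mathcal A^{\mathcal S}$, and $D:\mathcal A^2\to[0,1]$ measures discrepancy. Stochastic policies are covered by treating their sufficient statistics as actions and absorbing the sampling into the transitions.

The learner knows $\Pi$, $D$, $H$ and $T$. It does not know the expert, the initial distribution or the transitions. In round $t$ it rolls out a policy $\pi_t$ once, and afterwards receives the expert's action at every visited state. The policy $\pi_t$ may be randomized, history-dependent and outside $\Pi$. For $\pi\in\Pi$, let

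$$l_t(\pi)=\mathbb E_{s_{1:H}\sim\pi_t}\left[\frac1H\sum_{h=1}^H D(\pi(s_h),\pi_e(s_h))\right],$$

and let $l_t(\pi_t)$ be the same expectation for the actions that $\pi_t$ plays. The regret is

$$R(T)=\sum_{t=1}^T l_t(\pi_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T l_t(\pi).$$

Appendix D.3 transfers the results to discounted problems.

### 2.1 Minimax Regret

For $p\in\{1,2\}$, take $\mathcal A=[0,1]$ and $D(a,a')=|a-a'|^p$. Define

$$R_p^*(T,H,d)=\sup_{\mathcal S,\ \Pi:\ \mathrm{Pdim}(\Pi)\le d}\ \ \inf_{\text{learner}}\ \ \sup_{\text{MDP},\,\pi_e}\ \mathbb E R(T).$$

All our results for $p=1$ also hold for binary actions. There, $D$ is the zero-one loss and the pseudo-dimension $\mathrm{Pdim}$ is the VC dimension.

**Definition 2.1 (Rate function).** For $\alpha\in(0,1]$, $N\ge1$ and $H\ge2$, let

$$\Phi_\alpha(N,H)=\min_{m\in\{0,1,2,\dots\}}\left(N\,H^{\sum_{j=0}^m j\alpha^j}\right)^{1/\sum_{j=0}^m\alpha^j}.$$

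The first four regimes for the two relevant values of $\alpha$ are as follows.

| $m$ | $\Phi_{1/2}(N,H)$ | range of $N$ | $\Phi_1(N,H)$ | range of $N$ |
|---|---|---|---|---|
| 0 | $N$ | $[1,H]$ | $N$ | $[1,H]$ |
| 1 | $H^{1/3}N^{2/3}$ | $[H,H^{5/2}]$ | $H^{1/2}N^{1/2}$ | $[H,H^3]$ |
| 2 | $H^{4/7}N^{4/7}$ | $[H^{5/2},H^{17/4}]$ | $HN^{1/3}$ | $[H^3,H^6]$ |
| 3 | $H^{11/15}N^{8/15}$ | $[H^{17/4},H^{49/8}]$ | $H^{3/2}N^{1/4}$ | $[H^6,H^{10}]$ |

Throughout, $\Lambda=\lceil\log_2(8TH)\rceil$, and $c,C$ denote positive absolute constants.

## 3 Nested Forward Training

If the policies at steps $1,\dots,h-1$ are held fixed, the states observed at step $h$ are i.i.d., whatever the learner does from step $h$ onwards. Forward training uses this fact to fit and freeze one step at a time. Its weakness is that the later steps remain untrained while the data for step $h$ are collected. We train them temporarily, by calling the same procedure with a smaller budget.

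Let $\mathsf{Fit}$ be a supervised learner. Fix a depth $m$ and budgets $T=n_0\ge n_1\ge\dots\ge n_m$. The algorithm is the call $\mathsf{Nest}(0,1)$.

> **Algorithm 1: $\mathsf{Nest}(j,h_0)$**
>
> The callers have fixed the policies at steps $1,\dots,h_0-1$. This call stops after $n_j$ rounds, or earlier if a caller stops.
>
> 1. If $j=m$, play an arbitrary fixed policy at steps $h_0,\dots,H$ until the call stops.
> 2. Otherwise, for $h=h_0,\dots,H$:
>    - Run $\mathsf{Nest}(j+1,h)$, with $f_{h_0},\dots,f_{h-1}$ fixed at steps $h_0,\dots,h-1$.
>    - Apply $\mathsf{Fit}$ to the $n_{j+1}$ labelled step-$h$ states of that run. Call the result $f_h$.
> 3. Play $f_{h_0},\dots,f_H$ until the call stops.

For a state distribution $\mu$, write

$$\mathcal E_\mu(f)=\mathbb E_\mu D(f(s),\pi_e(s))-\inf_{\pi\in\Pi}\mathbb E_\mu D(\pi(s),\pi_e(s)).$$

**Theorem 3.1 (Nested Forward Training - Bounded Losses).** *Let $\alpha\in(0,1]$ and $1\le\kappa\le T$. Assume that for every $\mu$ and every $n\le T$, the output $f$ of $\mathsf{Fit}$ on $n$ i.i.d. labelled states from $\mu$ satisfies $\mathbb E\,\mathcal E_\mu(f)\le(\kappa/n)^\alpha$. Then, with a depth $m\le\log_HT$ and budgets that depend only on $(T,H,\kappa,\alpha)$, Algorithm 1 satisfies*

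$$\mathbb ER(T)\le\mathbb E\sum_{t=1}^T\Big[l_t(\pi_t)-\inf_{\pi\in\Pi}l_t(\pi)\Big]\le2(m+1)\,\kappa\,\Phi_\alpha(T/\kappa,H).$$

The proof is in Appendix B. The bound holds even when the comparator changes in every round. The hypothesis concerns only the excess risk of $\mathsf{Fit}$, so it permits regularization and inexact optimization.

**Solving the subproblems:** The fits at any one depth use disjoint sets of rounds and one label per round. The algorithm therefore needs at most $m$ expert labels per rollout, and its supervised problems have total size at most $mT$. Each sample can be discarded once it has been fitted.

## 4 Lower Bound

Algorithm 1 discards what it has learned about later steps whenever it changes an earlier one. The next theorem shows that no algorithm can do substantially better.

**Theorem 4.1 (Lower Bound - Absolute + Squared Loss).** *Assume that*

$$T\ge d\qquad\text{and}\qquad\min\{d,H\}\ge256\Lambda^2.\tag{1}$$

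*Let $B=\lfloor H/(128\Lambda^2)\rfloor$ and $q=\lfloor d/(64\Lambda^2)\rfloor$. Then, for $p\in\{1,2\}$,*

$$R_p^*(T,H,d)\ge\frac{q}{2^{14}\Lambda}\,\Phi_{p/2}\big(\lfloor T/q\rfloor,B\big).$$

*For $p=1$, the hard class consists of linear threshold policies.*

The proof is in Appendix C. A rollout is divided into blocks, and each block presents a chain of $B$ locks. A lock opens when the learner's actions approximately match its password, and the expert's labels are a noisy copy of that password. The learner retries a lock until it opens or the block ends. Hence, failing to finish a chain costs regret on a constant fraction of the block.

The lock at which one block ends selects the chain used in the next block. A learner can therefore either leave a chain unfinished and keep paying for it, or work through it and face $B$ new problems in the next block. The same choice arises inside each of those problems.

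All the passwords must fit in a class of small dimension, so we store them in the binary expansions of a few thresholds. A state then reveals the passwords of all lexicographically earlier locks. The dynamics ensure that this information arrives only after the regret for those locks has been incurred.

## 5 Minimax Rates

The following results are proved in Appendix D.

**Theorem 5.1 (Minimax Regret - Absolute and Zero-One Loss).** *Under (1),*

$$c\Lambda^{-5}\,d\,\Phi_{1/2}(T/d,H)\le R_1^*(T,H,d)\le C\Lambda\,d\,\Phi_{1/2}(T/d,H).$$

*Algorithm 1 with ERM attains the upper bound, which is at most $C\Lambda H\sqrt{dT}$. If $T/d\ge H^{2r}$ for an integer $r\ge1$, the lower bound is at least $c\Lambda^{-5}H^{1-2^{-r}}\sqrt{dT}$.*

Taking $r=\lceil\log_2\log_2H\rceil$ gives $R_1^*=\tilde\Theta(H\sqrt{dT})$ for all $T\ge dH^{2r}$ that satisfy (1).

**Theorem 5.2 (Minimax Regret - Squared Loss).** *Under (1), with $B$ as in Theorem 4.1,*

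$$c\Lambda^{-3}\,d\,\Phi_1(T/d,B)\le R_2^*(T,H,d)\le C\Lambda^2\,d\,\Phi_1(T/d,H).$$

*Consequently:*

1. *If $T\le H^r$ for a fixed $r$, then $R_2^*=\tilde\Theta(d\,\Phi_1(T/d,H))$.*
2. *If $\ln\ln T=o(\ln H)$ and $\ln H=o(\ln(T/d))$, then $\ln(R_2^*/d)=(1+o(1))\sqrt{2\ln H\ln(T/d)}$.*
3. *$R_2^*$ is not bounded by any polynomial in $d$, $H$ and $\log T$.*

Up to scaling, the squared loss is the divergence between Gaussian policies that Lavington et al. (2022) give as their example. Thus, once the losses are sampled and the expert may leave the class, their constant-regret theorem has no polylogarithmic analogue with polynomial dependence on $d$ and $H$.

**Regret versus the final policy:** For $p=1$, forward training finds a policy with expected excess loss $\varepsilon$ on its own states in $O(Hd/\varepsilon^2)$ rollouts. In contrast, the regime $m=1$ of Theorem 5.1 gives average regret $\tilde\Theta((Hd/T)^{1/3})$. Reaching average regret $\varepsilon$ in this regime takes $\tilde\Theta(Hd/\varepsilon^3)$ rollouts. An analysis that passes through the regret of the executed policies must therefore lose a polynomial factor.

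**The cost of unknown dynamics:** The next proposition combines a standard covering argument with the per-step mixing of Li and Zhang (2022).

**Proposition 5.3 (Known Dynamics).** *For binary actions and VC dimension $d$, a learner that knows the initial distribution and the transitions can achieve $\mathbb ER(T)\le C\sqrt{dT(H+\ln T)}$.*

Comparing this with Theorem 5.1, unknown dynamics can cost a factor of $\tilde\Omega(\sqrt H)$, even though the expert labels every visited state.

## 6 Other Related Work

Yan et al. (2021) prove bias-dependent OIL rates for smooth convex losses. Rajaraman et al. (2020) and Foster et al. (2024) establish fundamental limits on the quality of the final policy in realizable problems. Recent work examines the benefit of interaction with noisy experts (Sriraman et al., 2026) and with realizable value functions (Viano et al., 2026). Our results concern cumulative regret and assume only learnability from i.i.d. data.

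Wu et al. (2023) obtain $\tilde O(\sqrt{KdT})$ regret for VC classes when the covariates come from $K$ distributions. Voitovych et al. (2026) obtain VC-type regret given a simulator of the covariate process. In OIL, the learner's own updates cause the distribution shifts, and our rates come from choosing when to cause them.

Several ingredients of our proofs are borrowed. Freezing one step at a time is due to Ross and Bagnell (2010). Encoding successive labels in a threshold is the classical argument behind the online hardness of thresholds (Littlestone, 1988), and combination locks are standard in reinforcement learning lower bounds. The exponents $1/(2-2^{-m})$ also appear in batched bandits (Perchet et al., 2016), where a limit on the number of batches is imposed. Here the learner has no such limit. The new components are the nesting in the algorithm and the construction that forces its cost.

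## 7 Discussion

Supervised learnability suffices for sublinear regret in OIL, which supports the view that OIL is easier than adversarial online learning. Its price is governed by the recursion $R(T)\approx\min_n\{H\,R(n)+T(d/n)^\alpha\}$, and our lower bound shows that this recursion is intrinsic.

Three questions remain. (i) The lower bound requires (1), so it leaves open constant $d$ and the limit $T\to\infty$ with $H$ fixed. (ii) The rates are worst-case over classes, and the hard instances use high-precision features. Classes of small cardinality can be easier, and a class-by-class characterization is open. (iii) Algorithm 1 uses a different predictor at each step, and we do not know whether the same rates hold for policies that cannot observe the step.

---

# Supplementary material

**Organization of the Appendix**

- A: Definitions
- B: Proof of Theorem 3.1
- C: Proof of Theorem 4.1
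- D: Proofs for Section 5

## A Definitions

The pseudo-dimension of $\Pi\subseteq[0,1]^{\mathcal S}$ is the VC dimension of the sets $\{(s,u):\pi(s)>u\}$, $\pi\in\Pi$. We use three known facts about classes of pseudo-dimension at most $d$.

- **(F1)** For every $\mu$ and $\varepsilon\in(0,1)$, the class has $\varepsilon$-covers in $L_1(\mu)$ and $L_2(\mu)$ of size at most $(C/\varepsilon)^{Cd}$ (Haussler, 1995; van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **(F2)** For the absolute loss, ERM on $n$ i.i.d. examples has expected excess risk at most $C\sqrt{d/n}$. This is the standard consequence of (F1), symmetrization and Dudley's entropy bound.
- **(F3)** For the squared loss, labels in $[0,1]$ and $n\ge Cd$, there is a $[0,1]$-valued estimator with expected excess risk at most $C(d/n)\ln(en/d)$ under every distribution. The class need not be convex (Rakhlin et al., 2017, Theorem 3).

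**Lemma A.1.** *Let $\varphi=\Phi_\alpha(N,H)$ and $m=\lfloor\log_H\varphi\rfloor$.*

*(a) We have $1\le\varphi\le N$, and there are numbers $N=\nu_0\ge\nu_1\ge\dots\ge\nu_{m+1}=1$ such that $\nu_m<H$ and*

$$H^j\,\nu_j\,\nu_{j+1}^{-\alpha}=\varphi\qquad(0\le j\le m).$$

*(b) If $\alpha=1/2$, then $\varphi\le H\sqrt N$. If also $N\ge H^{2r}$ for an integer $r\ge1$, then $\varphi\ge H^{1-2^{-r}}\sqrt N$.*

*(c) If $\alpha=1$, then $\sqrt{2\ln H\ln N}-\frac12\ln H\le\ln\varphi\le\sqrt{2\ln H\ln N}$.*

*Proof.* For $x\ge1$, let $G_i(x)=\sum_{j=0}^i\alpha^j\ln(x/H^j)$ and

$$G(x)=\max_iG_i(x)=\sum_{j\ge0}\alpha^j(\ln x-j\ln H)_+.$$

The maximum is attained at $i=\lfloor\log_Hx\rfloor$. All these functions are continuous and strictly increasing, $G(1)=0$, and $G(x)\ge\ln x$. The $i$-th term of Definition 2.1 solves $G_i(x)=\ln N$. Hence the minimum exists and is the solution of $G(\varphi)=\ln N$, which lies in $[1,N]$.

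(a) Set $\nu_{m+1}=1$ and $\nu_j=(\varphi/H^j)\nu_{j+1}^\alpha$. Then $\ln\nu_j=G(\varphi/H^j)$ for $j\le m$. So $\nu_0=N$ and the sequence is non-increasing. Also $\nu_m=\varphi/H^m<H$.

(b) Since $\sum_j2^{-j}=\sum_jj2^{-j}=2$, the equation $G(\varphi)=\ln N$ reads

$$\ln N=2\ln\varphi-2\ln H+\sum_{j\ge0}2^{-j}(j\ln H-\ln\varphi)_+.$$

The sum is non-negative, which gives the upper bound. Since $G(\varphi)\le2\ln\varphi$, the condition $N\ge H^{2r}$ implies $\varphi\ge H^r$. The sum is then at most $2^{1-r}\ln H$, which gives the lower bound.

(c) Here $\ln\varphi=\min_{i\ge0}\{\frac{\ln N}{i+1}+\frac i2\ln H\}$. The lower bound is the AM–GM inequality. The upper bound is trivial for $N=1$, and otherwise follows by taking $i+1=\lceil\sqrt{2\ln N/\ln H}\rceil$. ∎

## B Proof of Theorem 3.1

Apply Lemma A.1(a) with $N=T/\kappa$, and set $n_j=\lceil\kappa\nu_j\rceil$ for $0\le j\le m$. Then $n_0=T$, $m\le\log_HT$, and $\kappa\nu_j\le n_j\le2\kappa\nu_j$.

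Let $f_{t,h}$ be the predictor used at step $h$ of round $t$, and let $\mu_{t,h}$ be the law of the step-$h$ state under $\pi_t$. The infimum of a sum is at least the sum of the infima, so

$$R(T)\le\sum_t\Big[l_t(\pi_t)-\inf_\pi l_t(\pi)\Big]\le\frac1H\sum_{t,h}\mathcal E_{\mu_{t,h}}(f_{t,h}).\tag{2}$$

Assign each pair $(t,h)$ to the call that chose $f_{t,h}$. The schedule of calls is deterministic, so this assignment is too. There are at most $H^j$ calls at depth $j$.

Consider iteration $h$ of a call at depth $j<m$, and condition on the history before that iteration. The policies at steps $1,\dots,h-1$ stay fixed from then until the call ends. Throughout this time, the step-$h$ states are therefore i.i.d. with a single law $\mu$. If the iteration completes, its predictor satisfies $\mathbb E\,\mathcal E_\mu(f_h)\le(\kappa/n_{j+1})^\alpha\le\nu_{j+1}^{-\alpha}$. It is then used under the same $\mu$ for a deterministic number of rounds, at most $n_j$.

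The call fits at most $H$ predictors, so its expected contribution to the right side of (2) is at most $n_j\nu_{j+1}^{-\alpha}$. A call at depth $m$ contributes at most $n_m=n_m\nu_{m+1}^{-\alpha}$, because $D\in[0,1]$. The expectation of the right side of (2) is thus at most

$$\sum_{j=0}^mH^jn_j\nu_{j+1}^{-\alpha}\le2\kappa\sum_{j=0}^mH^j\nu_j\nu_{j+1}^{-\alpha}=2(m+1)\,\kappa\,\Phi_\alpha(T/\kappa,H).\qquad∎$$

## C Proof of Theorem 4.1

We construct one policy class and a distribution over MDPs and experts. We then bound the average regret of an arbitrary learner.

### C.1 Construction

**Parameters.** Let $k=64\Lambda$, $N=\lfloor T/q\rfloor$ and $\varphi=\Phi_{p/2}(N,B)$. Condition (1) gives $B\ge2$ and $1\le q\le T$. Take $m$ and $\nu_0,\dots,\nu_{m+1}$ from Lemma A.1(a), with $B$ in place of $H$, and set

$$n_j=\lceil\nu_j\rceil\quad(0\le j\le m+1),\qquad\Delta_j=\frac1{8\sqrt{n_{j+1}}}\quad(0\le j\le m).$$

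Then $n_0=N$, $n_m\le B$ and $n_{m+1}=1$. Since $n_{j+1}\le2\nu_{j+1}$,

$$n_j\Delta_j^p\ge8^{-p}\,\nu_j\,(2\nu_{j+1})^{-p/2}\ge\frac{\varphi}{128B^j}.\tag{3}$$

Also $m+1\le\Lambda$, so $2Bk(m+1)\le H$ and $qk(m+1)\le d$.

**Locks.** Take $q$ complete $B$-ary trees of depth $m+1$, with roots $z\in[q]$. The children of a node $u$ are $(u,0),\dots,(u,B-1)$. A non-root node $v=(z,i_0,\dots,i_j)$ is a *lock of level $j$*. Each lock receives an independent uniform password $b_v\in\{0,1\}^k$.

For fixed $z$ and $j$, number the level-$j$ locks of tree $z$ in lexicographic order by $r(v)=1,2,\dots$. For $i\in[k]$, define

$$\theta^*_{z,j,i}=\sum_wb_{w,i}2^{-r(w)},\qquad x_{v,i}=2^{-r(v)}+\sum_{w:\,r(w)<r(v)}b_{w,i}2^{-r(w)},$$

where $w$ ranges over these locks. The sums are finite, so

$$x_{v,i}\le\theta^*_{z,j,i}\iff b_{v,i}=1.\tag{4}$$

The *location* $x_{v,i}$ depends only on the passwords of earlier locks with the same tree and level.

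**Dynamics.** A rollout begins by drawing a root $z\in[q]$ and a tag $\tau\in[K]$, independently and uniformly. The integer $K$ is chosen at the end. The rollout then runs through blocks $j=0,\dots,m$, each consisting of $2B$ *attempts* of $k$ steps. Block $0$ starts at the lock $(z,0)$.

The $i$-th state of an attempt at $v$ displays $x_{v,i}$, and the action $a$ taken there defines a guess $g_i=\mathbf 1\{a\ge1/2\}$. The attempt *opens* $v$ if $g$ and $b_v$ differ in at most $k/4$ positions. The transitions are as follows.

- If the attempt fails, the current lock remains $v$.
- If it opens $v$, the current lock becomes the next sibling of $v$. If there is no next sibling, the block is *finished* and all remaining steps of the rollout are idle.
- If block $j<m$ ends unfinished with current lock $v$, then block $j+1$ starts at $(v,0)$. All steps after block $m$ are idle.

A non-idle state records the time step, the tag, the current lock, the guesses so far in the current attempt, and the location. An idle state records only the time step. These rules define an MDP. We let $\mathcal S$ contain all such records with arbitrary dyadic locations, so that $\mathcal S$ does not depend on the passwords.

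**Policy class.** Let $\beta_j=1/2$ if $p=1$, and $\beta_j=\Delta_j$ if $p=2$. For $\theta\in[0,1]^{qk(m+1)}$ and a state with tree $z$, level $j$, position $i$ and location $x$, let

$$\pi_\theta(s)=\begin{cases}1/2+\beta_j&\text{if }x\le\theta_{z,j,i},\\1/2-\beta_j&\text{otherwise.}\end{cases}$$

At idle states, $\pi_\theta=1$. Two states with the same $(z,j,i)$ cannot be pseudo-shattered, because both outputs are non-decreasing functions of one parameter. Hence the pseudo-dimension is at most $qk(m+1)\le d$. For $p=1$, the policy $\pi_\theta$ is a linear threshold function of $x$ and the one-hot encoding of $(z,j,i)$.

**Expert.** Given the passwords, draw an independent bit with mean

$$\tfrac12+(2b_{v,i}-1)\Delta_j\tag{5}$$

for every tag $\tau$, level-$j$ lock $v$ and position $i$. The expert plays this bit at every state with that $(\tau,v,i)$, and plays $1$ at idle states. The bits are drawn once, so every realization is a fixed deterministic expert.

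Until the last paragraph of C.3, we condition on the $T$ tags being distinct. Each rollout then has fresh label bits, and repeated attempts at a lock within one rollout receive the same labels.

### C.2 Main Regret Lemmas

Call a lock *live* until the first moment, over all rounds, at which it or one of its ancestors is opened. Roots are always live. For a level-$j$ lock $v$, let $E_v$ be the event that $v$ is opened while live, during one of the first $n_{j+1}$ rollouts that attempt it. Let $\mathcal G$ be the event that no $E_v$ occurs.

**Lemma C.1 (Locks do not open early).** $\Pr(\mathcal G)\ge3/4$.

*Proof.* Fix $v=(z,i_0,\dots,i_j)$ and write $n=n_{j+1}$. Because labels are fresh in each rollout, we can generate the same process by drawing in advance, for every lock $w$, the label vectors $Y_{w,1},Y_{w,2},\dots$ used by the successive rollouts that attempt $w$.

Let $Y=(Y_{v,1},\dots,Y_{v,n})$. Let $W$ consist of the learner's randomness, all roots and tags drawn, and the passwords and label vectors of all other locks. Then $W$ is independent of $(b_v,Y)$.

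The only locations that depend on $b_v$ belong to later locks $w$ with the same tree and level. Suppose that such a $w$ first differs from $v$ at index $\ell$. A rollout that reaches $w$ must have opened $(z,i_0,\dots,i_\ell)$, which is $v$ or an ancestor of $v$. So none of these locations is displayed while $v$ is live.

Now simulate the interaction from $(W,Y)$, declaring every attempt at $v$ a failure. Stop when an ancestor of $v$ opens, when the $n$-th rollout attempting $v$ ends, or when round $T$ ends. By the previous paragraph, the simulation does not need $b_v$. It produces at most $2Bn$ guesses at $v$, and it agrees with the true interaction up to and including the first guess that opens $v$. Hence $E_v$ is contained in the event $F$ that some simulated guess is within distance $k/4$ of $b_v$.

Let $P$ be the law of $(W,b_v,Y)$. Let $Q$ be the law obtained by replacing $Y$ with independent fair bits. Under $Q$, the guesses are independent of $b_v$, so Hoeffding's inequality and a union bound give $Q(F)\le2Bn\,e^{-k/8}$. Moreover,

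$$\mathbb E_Q\big[(dP/dQ)^2\big]=(1+4\Delta_j^2)^{nk}\le e^{k/16}.$$

By Cauchy–Schwarz,

$$\Pr(E_v)\le\sqrt{2Bn}\,e^{-k/32}\le\sqrt{HT}\,(8HT)^{-2}.$$

There are at most $2qB^{m+1}\le2qBN\le HT$ locks. A union bound completes the proof. ∎

Say that a rollout *enters* a node $u$ of depth $j\le m$ if it starts block $j$ at $(u,0)$. Give a rollout a *charge* of $\Delta_j^p$ for each block $j$ that it starts but does not finish.

**Lemma C.2 (Progress forces relearning).** *Assume that $\mathcal G$ holds. Let $u$ have depth $j\le m$. Suppose that at least $n_j$ rollouts enter $u$, and that $u$ is live at the end of the $n_j$-th. Then these first $n_j$ rollouts receive total charge at least $\varphi/(128B^j)$.*

*Proof.* We use backward induction on $j$. If none of these rollouts finishes block $j$, their charge is at least $n_j\Delta_j^p$, and (3) gives the claim.

Otherwise, one of them finishes block $j$, say in round $t^*$. Each child $v$ of $u$ is then opened for the first time in some round $t_v\le t^*$. Since $u$ is live through round $t^*$, the child $v$ is live until that opening. By $\mathcal G$, at least $n_{j+1}$ rollouts before round $t_v$ attempted $v$. None of them opened $v$, so each ended block $j$ at $v$.

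These sets of rollouts are disjoint for different children, and all their members entered $u$ before round $t^*$. Hence $n_j>Bn_{j+1}$. For $j=m$ this contradicts $n_m\le B$ and $n_{m+1}=1$, which proves the base case.

For $j<m$, a rollout that ends block $j$ at $v$ enters $v$. Thus the first $n_{j+1}$ rollouts that enter $v$ all precede round $t_v$, and $v$ is live at their end. By induction, they receive charge at least $\varphi/(128B^{j+1})$. They are among the first $n_j$ rollouts that enter $u$, and a rollout enters at most one child of $u$. Summing over the $B$ children proves the claim. ∎

### C.3 From Charges to Regret

The number of rollouts that enter a given root is $\mathrm{Binomial}(T,1/q)$. It is at least $n_0=\lfloor T/q\rfloor$ with probability at least $1/2$, since a binomial median is at least the floor of the mean (Kaas and Buhrman, 1980). By Lemmas C.1 and C.2, the total charge $Z$ satisfies

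$$\mathbb EZ\ge q\left(\frac12-\frac14\right)\frac{\varphi}{128}=\frac{q\varphi}{512}.$$

Let $s_{t,h}$ and $a_{t,h}$ be the realized states and actions, and define

$$X=\frac1H\sum_{t,h}\Big[|a_{t,h}-\pi_e(s_{t,h})|^p-|\pi_{\theta^*}(s_{t,h})-\pi_e(s_{t,h})|^p\Big].$$

The labels of a rollout do not affect its transitions and are revealed only after it ends. So, given the passwords, the past and the whole current trajectory, each label still has the mean in (5). By (4), an action $a$ at position $i$ of a level-$j$ lock $v$ has conditional expected excess loss

$$2\Delta_j|a-b_{v,i}|\quad(p=1),\qquad\big(a-\tfrac12-(2b_{v,i}-1)\Delta_j\big)^2\quad(p=2).$$

Both expressions are non-negative, and both are at least $\Delta_j^p$ when the guess $g_i$ differs from $b_{v,i}$. The excess loss at idle states is also non-negative.

An unfinished block has more than $B$ failed attempts, each with more than $k/4$ wrong guesses. Since $B\ge H/(4k\Lambda)$,

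$$\mathbb E[X\mid\text{distinct tags}]\ge\frac{Bk}{4H}\cdot\frac{q\varphi}{512}\ge\frac{q\varphi}{2^{13}\Lambda}.$$

Finally, we remove the conditioning. The tags collide with probability at most $T^2/K$, and $X\ge-T$ always. For $K$ large enough in terms of $(T,H,d)$, we get $\mathbb EX\ge q\varphi/(2^{14}\Lambda)$. By the tower property,

$$\mathbb EX=\mathbb E\sum_t\big[l_t(\pi_t)-l_t(\pi_{\theta^*})\big]\le\mathbb ER(T).$$

Some realization of the MDP and the expert has expected regret at least this average. ∎

## D Proofs for Section 5

### D.1 Proofs of Theorems 5.1 and 5.2

The function $\Phi_\alpha$ is non-decreasing in both arguments.

For the upper bounds, apply Theorem 3.1. When $p=1$, use (F2) with $\alpha=1/2$ and $\kappa=Cd$. When $p=2$, use (F3) with $\alpha=1$ and $\kappa=Cd\ln(eT)$. The hypothesis of Theorem 3.1 is trivial for $n\le\kappa$. If $\kappa>T$, the bound $R(T)\le T$ already suffices. In the remaining case, use $m+1\le\Lambda$ and $\Phi_\alpha(T/\kappa,H)\le\Phi_\alpha(T/d,H)$.

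For the lower bounds, (1) gives $q\ge d/(128\Lambda^2)$, $B\ge H/(256\Lambda^2)$ and $\lfloor T/q\rfloor\ge T/d$. Theorem 4.1 then yields

$$R_p^*\ge c\Lambda^{-3}\,d\,\Phi_{p/2}(T/d,B).$$

For $\alpha=1/2$, every exponent of $H$ in Definition 2.1 is at most $1$. Hence $\Phi_{1/2}(N,B)\ge(B/H)\Phi_{1/2}(N,H)$. Together with Lemma A.1(b), this proves Theorem 5.1.

It remains to prove the three consequences in Theorem 5.2.

1. If $T\le H^r$ and $H$ is large, then $B\ge\sqrt H$. The minimum defining $\Phi_1(T/d,B)$ is then attained at some $m\le\log_BT\le2r$. So $\Phi_1(T/d,H)\le(H/B)^{m/2}\Phi_1(T/d,B)\le(256\Lambda^2)^r\Phi_1(T/d,B)$.
2. The assumptions give $\ln\Lambda=o(\ln H)$, $\ln B=(1-o(1))\ln H$ and $\ln H=o\big(\sqrt{\ln H\ln(T/d)}\big)$. Apply Lemma A.1(c) to both bounds.
3. Take $d=H$ and $T=H^{r+1}$ with $r$ fixed, and let $H\to\infty$. Part 1 and Lemma A.1(c) give $R_2^*\ge H^{\sqrt{2r}+1/2-o(1)}$. Since $r$ is arbitrary, no polynomial bound holds. ∎

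### D.2 Proof of Proposition 5.3

Let $\mu$ be the state distribution, averaged over steps, under uniformly random binary actions. Every policy induces an averaged state distribution that is at most $2^H\mu$. By (F1), $\Pi$ has a cover $\mathcal F\subseteq\Pi$ in $L_1(\mu)$ at scale $2^{-H}/T$, with $\ln|\mathcal F|\le Cd(H+\ln T)$. Replacing $\Pi$ with $\mathcal F$ changes the regret by at most $1$.

Let $\hat l_t(f)$ be the average loss of $f$ on the states of rollout $t$, and run exponential weights over $\mathcal F$ on these losses. At each step of round $t$, play the action of a fresh draw from the current weights $w_t$. Then $l_t(\pi_t)=\mathbb E[\langle w_t,\hat l_t\rangle\mid\text{past}]$. The standard exponential weights bound holds for every loss sequence and gives

$$\sum_t\langle w_t,\hat l_t\rangle-\min_f\sum_t\hat l_t(f)\le\sqrt{T\ln|\mathcal F|/2}.$$

For each $f$, the terms $\hat l_t(f)-l_t(f)$ are martingale differences with conditional range at most $1$. Hence $\mathbb E\max_f\sum_t[\hat l_t(f)-l_t(f)]\le\sqrt{T\ln|\mathcal F|/2}$. Adding the three terms gives $\mathbb ER(T)\le1+\sqrt{2T\ln|\mathcal F|}$. ∎

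### D.3 Discounted Problems

In the discounted formulation of Lavington et al. (2022), step $h$ has weight $(1-\gamma)\gamma^{h-1}$ instead of $1/H$.

The proof of Theorem 3.1 uses only that the weights sum to at most $1$. With $H=\max\{2,\lceil\ln T/(1-\gamma)\rceil\}$, the steps after $H$ add at most $T\gamma^H\le1$ to the regret.

For Theorem 4.1, take $H=\lfloor1/(1-\gamma)\rfloor$ and make all later steps idle. Each of the first $H$ steps has weight at least $1/(2eH)$, and every conditional excess loss in C.3 is non-negative. The lower bound therefore holds with its constant divided by $2e$.
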